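\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbf{P}}

\title{Acceptance in Multi-Draft Speculative Sampling\\ via a Second Race}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawing draft and target tokens from one Poisson process makes it possible to
accelerate a language model and watermark it at the same time. The acceptance
guarantee for this sampler, due to Liu, Wan, Gao and G\"und\"uz, is derived from
the generalized Poisson matching lemma. We give a short proof from first
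principles. Once the target token is given, a shift of the clocks turns the
rejection event into the event that an ordinary exponential race, run with other
weights, misses that token $B$ times. The labels of a race are i.i.d., so the
conditional rejection probability is exactly a $B$-th power. The only analytic
step is one linear change of variables, which also proves that the sampler is
correct. No assumption on the supports is needed.
\end{abstract}

\section{Introduction}

Speculative sampling speeds up a large language model by letting a small model
guess tokens that the large one then checks in parallel
\citep{chen2023,leviathan2023}. Its efficiency depends on how often a guess is
right. \citet{liu2026} draw a target token $Y\sim P$ and drafts
$X_1,\ldots,X_B\stackrel{\mathrm{iid}}{\sim}Q$ from one keyed Poisson process,
which also carries a watermark. A step is \emph{accepted} if
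$Y\in\{X_1,\ldots,X_B\}$. Their main theorem \citep[Theorem~5.1]{liu2026} is
\begin{equation}
\label{eq:main}
\PP(\mathrm{accept})\ \ge\ 1-\sum_{i\in\V}P(i)\Big(\frac{P(i)}{P(i)+Q(i)}\Big)^{B}.
\end{equation}
Their proof averages the generalized Poisson matching lemma of \citet{li2021}
over $Y$, so the probabilistic work is done inside that lemma.

The power in \eqref{eq:main} looks like the probability of $B$ independent
misses. Given $Y$, however, the drafts are in general dependent. Is there
another experiment in which the misses really are independent?

There is, and it is the same sampler run with different weights. This
observation gives the following.
\begin{itemize}
\item \textbf{A short proof.} We deduce \eqref{eq:main} from the memorylessness
property that makes the sampler correct, by rearranging one inequality. We prove
that property as well, and use no theorem about point processes.
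\item \textbf{The full statement.} The argument gives an identity for arbitrary
$P$ and $Q$. It therefore also proves the sharper bound of
\citet[Theorem~B.1]{liu2026}, with equality, and their versions for active and
non-identical drafts.
\end{itemize}

\section{Related Works}

\paragraph{Poisson Matching.}
The sampler is the Poisson functional representation of \citet{li2018}, in the
list form of \citet{li2021}. The latter is the closest earlier work, and its
Lemma~3 and Appendix~A contain the only proof of the conditional form of
\eqref{eq:main} for general $B$ that we know. It finds the law of the rank, in
the $Q$-ordering, of any given point of the $P$-ordering, on a general space. The
parameter $\alpha_i$ and the geometric law in Theorem~\ref{thm:main} below are
due to Li and Anantharam. Our contribution is the proof.

\paragraph{Coupling without Communication.}
For one draft, the exact acceptance probability is known
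\citep{moulton2018,lorberbom2021,daliri2025}. It follows by recognizing
$\{X_1=Y=i\}$ as the event that $i$ wins a race with weights
$\max\{P(j)/P(i),Q(j)/Q(i)\}$. Our argument is a list counterpart of this idea,
with different weights and shifted clocks. \citet{rowan2025} analyze another
coupling for i.i.d.\ drafts. \citet{kobus2025} draw drafts without replacement,
and \citet[Theorem~8]{yi2027} express the resulting acceptance probability
through integrals of sums over subsets.

\paragraph{Exponential Races.}
Lemma~\ref{lem:shift} below is classical: subtracting the minimum from
independent exponentials leaves independent exponentials. It appears as the
exponential-min trick in \citet{struminsky2021}, and its Gumbel form underlies
top-down sampling \citep{maddison2014}. \citet{oberst2019} use it to simulate the
winner under one distribution given the winner under another. We condition in the
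same way. The step we have not seen elsewhere is to identify the drafts that
precede the target token with the rings that precede it in a second race.

\medskip\noindent\textbf{Notations.}
The vocabulary $\V$ is finite. We write $p_j:=P(j)$, $q_j:=Q(j)$,
$x_+:=\max\{x,0\}$ and $[B]:=\{1,\ldots,B\}$, and set $x/0:=\infty$ for $x>0$.
In sums weighted by $p_i$, terms with $p_i=0$ are omitted.

\section{Sampling via Races}
\label{sec:races}

We describe the sampler with one clock per token, as in
\citet[Appendix~A.4]{liu2026}.

\begin{definition}[Race]
An array $G=(G_{j,k})_{j\in\V,\,k\ge1}$ is a family of \emph{standard clocks} if
its gaps $G_{j,k}-G_{j,k-1}$, where $G_{j,0}:=0$, are i.i.d.\ $\mathrm{Exp}(1)$.
Let $w=(w_j)_{j\in\V}$ be nonnegative weights, not all zero. In the
\emph{$w$-race} on $G$, ring $(j,k)$ has label $j$ and occurs at time
$G_{j,k}/w_j$. The rings with finite times are listed in order of time, and the
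first label is the \emph{winner}.
\end{definition}

Almost surely the finite times are distinct and do not accumulate. Multiplying
$w$ by a positive constant does not change their order. The target token $Y$ is
the winner of the $P$-race, and the drafts $X_1,\ldots,X_B$ are the first $B$
labels of the $Q$-race on the same clocks.

\begin{lemma}[Memorylessness]
\label{lem:shift}
Let $G$ be standard clocks, let $P$ be any distribution on $\V$, and let $p_i>0$.
Put $S:=G_{i,1}/p_i$ and shift the clocks to
\begin{equation}
\label{eq:shift}
G'_{j,k}:=G_{j,k}-p_jS\quad(j\ne i),\qquad G'_{i,k}:=G_{i,k}-p_iS+S,
\end{equation}
so that $G'_{i,1}=S$. Then $i$ wins the $P$-race with probability $p_i$, and
given this event, $G'$ is a family of standard clocks.
\end{lemma}

Repeating the lemma shows that the sampler is correct.

\begin{proposition}
\label{prop:iid}
On standard clocks, the labels of the $w$-race are i.i.d.\ with law
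$w/\sum_jw_j$. If $\sum_jw_j=1$, the waiting times between rings are i.i.d.\
$\mathrm{Exp}(1)$ and independent of the labels.
\end{proposition}

Both statements are proved in Appendix~\ref{app:races}.

\begin{remark}
\citet{liu2026} also define the sampler from a unit-rate Poisson process $(T_n)$
with i.i.d.\ marks $Z_n$ drawn from a reference distribution $\mu$, where
$P,Q\ll\mu$. To sample from $P$, the points are sorted by the score
$T_n\mu(Z_n)/P(Z_n)$, and likewise for $Q$. This gives the same coupling. By
Proposition~\ref{prop:iid} we may take $(Z_n,T_n)_n$ to be the $\mu$-race, and
then ring $(j,k)$ has scores $G_{j,k}/p_j$ and $G_{j,k}/q_j$.
\end{remark}

\section{Multi-Draft Acceptance via a Second Race}

\paragraph{Core idea.}
Suppose $i$ wins the target race at time $S$. In the draft race, clock $j$ has
advanced by $(p_iq_j/q_i)S$ when $i$ first rings. Its initial stretch of length
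$p_jS$ is empty, because $i$ won, and beyond that stretch it is a fresh clock. So
the rings of $j$ that precede $i$ are those of a fresh clock run for time $S$ at
speed $(p_iq_j/q_i-p_j)_+$. Moreover, $S$ is itself the first ring of a fresh
clock of speed $1$. This is a race, with weights
\begin{equation}
\label{eq:weights}
w_i:=1,\qquad w_j:=\Big(\frac{p_iq_j}{q_i}-p_j\Big)_+\quad(j\ne i).
\end{equation}
Rejection means that its first $B$ labels, which are i.i.d., all differ from $i$.

\begin{theorem}
\label{thm:main}
Let $P,Q$ be any distributions on $\V$, let $B\ge1$, and let $p_i>0$. If $q_i=0$
then $\PP(\mathrm{reject}\mid Y=i)=1$. Otherwise
\begin{equation}
\label{eq:exact}
\PP(\mathrm{reject}\mid Y=i)=\Big(\frac{\alpha_i}{1+\alpha_i}\Big)^{B},
\qquad\text{where}\quad
\alpha_i:=\sum_{j\in\V}\Big(\frac{p_iq_j}{q_i}-p_j\Big)_+\le\frac{p_i}{q_i}.
\end{equation}
In particular, \eqref{eq:main} holds.
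\end{theorem}

Appendix~\ref{app:main} gives the proof. Averaging \eqref{eq:exact} over $Y$
shows that the bound in \citet[Theorem~B.1]{liu2026} is an equality.

\paragraph{Comparison with the earlier proof.}
The argument of \citet{li2021} can be shortened by restricting it to a finite
vocabulary and to the first $P$-point. Even then, after the sampler has been
shown to be correct, it has three further steps. One conditions on the value $s$
of the winning time, shows that the number of points ahead of the winner in the
$Q$-ordering is Poisson with mean $\alpha_is$, and integrates this law over $s$
to obtain a geometric one. Here these steps are replaced by one equality of sets,
equation~\eqref{eq:same}. We condition only on the event $\{Y=i\}$, the Poisson
distribution never appears, and the exponent $B$ counts independent draws.

\medskip
The variants of the guarantee follow in a few lines; see
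Appendix~\ref{app:variants}. Parts (a) and (b) correspond to Theorem~B.4 and
Proposition~B.5 of \citet{liu2026}. Part (c) interprets the quantity computed by
\citet{yi2027}.

\begin{corollary}
\label{cor:variants}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Active drafts.} If $(P,Q,B)$ is random and independent of the
clocks of the current step, then \eqref{eq:main} and \eqref{eq:exact} hold
conditionally on $(P,Q,B)$.
\item[(b)] \emph{Non-identical drafts.} Let $P,Q_1,\ldots,Q_B$ have full support,
and let $\alpha_i^{(b)}$ be $\alpha_i$ computed for $(P,Q_b)$. There is a
shared-clock coupling of $Y\sim P$ with mutually independent drafts $X_b\sim Q_b$
such that $\PP(\mathrm{accept}\mid Y=i)\ge\sum_{b=1}^B1/(B+\alpha_i^{(b)})$.
\item[(c)] \emph{Distinct drafts.} Let the drafts be the first $B$ distinct
labels of the $Q$-race, or all of them if there are fewer. If $p_i,q_i>0$, then
$\PP(\mathrm{accept}\mid Y=i)$ is the probability that $i$ appears within $B$
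draws without replacement from the weights \eqref{eq:weights}.
\end{enumerate}
\end{corollary}

\subsection*{Concluding Remarks and Limitations}

The acceptance guarantee of the multi-draft Poisson sampler follows from the
correctness of that sampler, applied to a second set of weights. Our proof covers
the whole setting of the guarantee: a finite vocabulary, one target token and any
number of drafts. It does not reprove the other parts of the generalized Poisson
matching lemma, which concern general spaces and later points of the
$P$-ordering. As in \citet{liu2026}, the keyed clocks are modeled as truly
random.

\appendix

\section{More on Races}
\label{app:races}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
Let $E:=(G_{j,1})_j$ and $E':=(G'_{j,1})_j$ be the vectors of first gaps. The
later gaps are unchanged by \eqref{eq:shift} and are independent of $E$, which
determines both $E'$ and the winner. So it suffices to consider $E'$.

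Token $i$ wins exactly when $E_j>p_jS$ for all $j\ne i$, that is, when
$E'\in(0,\infty)^{\V}$. Also $E=LE'$, where
\[
(Lx)_i:=p_ix_i,\qquad (Lx)_j:=x_j+p_jx_i\quad(j\ne i).
\]
The linear map $L$ has determinant $p_i$ and sends $(0,\infty)^{\V}$ into itself.
Since $\sum_jp_j=1$, it preserves the sum of the coordinates, and hence the
density $e^{-\sum_jx_j}$ of $E$. For every Borel set $C\subseteq(0,\infty)^{\V}$,
a change of variables therefore gives
\[
\PP(i\text{ wins},\ E'\in C)=\PP(E\in LC)=p_i\,\PP(E\in C).
\]
Taking $C=(0,\infty)^{\V}$ gives the first claim, and dividing by $p_i$ gives the
second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iid}}

\begin{proof}
Rescale so that $\sum_jw_j=1$, and apply Lemma~\ref{lem:shift} with $P=w$. The
winner is $i$ with probability $w_i$. Given this, the first ring occurs at time
$S=G'_{i,1}\sim\mathrm{Exp}(1)$. Measured from time $S$, the remaining rings form
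the $w$-race on the clocks obtained from $G'$ by deleting the first gap of clock
$i$. These clocks are standard and independent of $S$, whichever $i$ won. Both
claims follow by induction on the number of rings.
\end{proof}

\section{Acceptance Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
If $q_i=0$, then $i$ is never drafted. Otherwise condition on $Y=i$, and take
$S$ and $G'$ from Lemma~\ref{lem:shift} and $w$ from \eqref{eq:weights}. For
$j\ne i$ we have $G_{j,k}=G'_{j,k}+p_jS$ with $G'_{j,k}>0$, while $G_{i,1}=p_iS$
and $G'_{i,1}=S$. Hence
\[
\frac{G_{j,k}}{q_j}<\frac{G_{i,1}}{q_i}
\iff
G'_{j,k}<\Big(\frac{p_iq_j}{q_i}-p_j\Big)S
\iff
\frac{G'_{j,k}}{w_j}<\frac{G'_{i,1}}{w_i}.
\]
(If $w_j=0$, which includes the case $q_j=0$, all three inequalities are false.)
In other words,
\begin{equation}
\label{eq:same}
\begin{split}
&\{\text{rings before the first $i$ in the $Q$-race on $G$}\}\\
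&\qquad=\{\text{rings before the first $i$ in the $w$-race on $G'$}\}.
\end{split}
\end{equation}
Rejection means that this set has at least $B$ elements, that is, that the first
$B$ labels of the $w$-race on $G'$ all differ from $i$. By Lemma~\ref{lem:shift}
the clocks $G'$ are standard under our conditioning. By
Proposition~\ref{prop:iid} these labels are then independent, and each equals $i$
with probability $w_i/\sum_jw_j=1/(1+\alpha_i)$, as the term $j=i$ of $\alpha_i$
is zero. This proves the identity in \eqref{eq:exact}.

Finally, $\alpha_i\le\sum_jp_iq_j/q_i=p_i/q_i$ and $x\mapsto x/(1+x)$ is
increasing, so
\[
\PP(\mathrm{reject}\mid Y=i)\le\Big(\frac{p_i}{p_i+q_i}\Big)^B .
\]
This also holds when $q_i=0$. Averaging over $Y\sim P$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variants}}
\label{app:variants}

\begin{proof}
(a) The clocks remain standard after conditioning on $(P,Q,B)$, or on any other
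variable independent of them, so Theorem~\ref{thm:main} applies. This covers the
draft tree of \citet{liu2026}. There, distinct contexts have independent clocks,
and the clocks at the strict prefixes of a context determine whether it is
reached and how many drafts are active at it.

(b) We use the enlarged vocabulary $\V\times[B]$ of \citet{liu2026}. Set
$\widetilde P(j,\ell):=p_j/B$ and
$\widetilde Q_b(j,\ell):=\mathbf 1\{\ell=b\}\,Q_b(j)$. Let $(Y,J)$ win the
$\widetilde P$-race and let $(X_b,b)$ win the $\widetilde Q_b$-race. Then
$Y\sim P$, the index $J$ is uniform and independent of $Y$, and $X_b\sim Q_b$.
The $X_b$ use disjoint sets of clocks, so they are independent. For the pair
$(\widetilde P,\widetilde Q_b)$ and the token $(i,b)$, the parameter in
\eqref{eq:exact} is $\alpha_i^{(b)}/B$. Theorem~\ref{thm:main} with one draft
gives
\[
\PP(X_b=i\mid Y=i,\ J=b)=\frac{1}{1+\alpha_i^{(b)}/B}=\frac{B}{B+\alpha_i^{(b)}}.
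\]
Since $X_J=Y$ implies acceptance, averaging over $b$ proves the claim.

(c) Given $Y=i$, acceptance now means that the set \eqref{eq:same} carries fewer
than $B$ distinct labels. Read this condition in the $w$-race on $G'$. Its labels
are i.i.d.\ with law proportional to $w$, so its distinct labels, in order of
appearance, are draws without replacement from $w$.
\end{proof}

\end{document}
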